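\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}(\C^d)}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ct}{^{\dagger}}
\newcommand{\bp}{\boxplus_a}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{The qudit entropy power inequality by rank reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy power inequality of Audenaert, Datta, and Ozols states that
\[
  f(\rho \bp \sigma) \ge a f(\rho) + (1-a) f(\sigma) \qquad \forall\, a \in [0,1].
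\]
Here $\rho$ and $\sigma$ are states of a $d$-level system, $\rho \bp \sigma$ is the output of the partial swap channel, and $f$ is any concave function of a state that depends only on its eigenvalues. We give an elementary proof of this inequality and of the majorization relation behind it. The idea is that both inputs can be lowered to rank at most $k$ without changing a prescribed $k \times k$ principal block of the output. The bound on the sum of the $k$ largest eigenvalues then just says that a positive semidefinite matrix has at least the trace of such a block. The argument takes place in $\C^d$ and avoids the exterior powers used in the short proof of Carlen, Lieb, and Loss. Combined with the known solution of Horn's problem, it also shows that $\rho \bp \sigma = a\,U\rho U\ct + (1-a)\,V\sigma V\ct$ for some unitaries $U$ and $V$ depending on $\rho$, $\sigma$, and $a$.
\end{abstract}

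\section{Introduction}

An entropy power inequality (EPI) bounds from below the entropy of a combination of two independent signals. In Shannon's original inequality~\cite{Shannon,Stam} the signals are continuous random variables, which are added. In the quantum version of K\"onig and Smith~\cite{KS14} they are bosonic fields, which meet at a beamsplitter. Audenaert, Datta, and Ozols~\cite{ADO16} found a counterpart for $d$-level systems, or qudits. They apply the unitary $\sqrt{a}\,I + i\sqrt{1-a}\,S$, where $S$ exchanges two qudits and $a \in [0,1]$, to a product state $\rho \otimes \sigma$. This leaves the first qudit in the state
\begin{equation}\label{eq:rule}
  \rho \bp \sigma := a\rho + (1-a)\sigma - i\sqrt{a(1-a)}\,(\rho\sigma - \sigma\rho).
\end{equation}
Their main theorem is an EPI for this rule, valid for every concave symmetric function of the eigenvalues. It follows from the bounds
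\begin{equation}\label{eq:sk}
  s_k(\rho \bp \sigma) \le a\, s_k(\rho) + (1-a)\, s_k(\sigma), \qquad k = 1, \dots, d,
\end{equation}
where $s_k$ denotes the sum of the $k$ largest eigenvalues. The difficulty lies in proving~\eqref{eq:sk}.

\subsubsection*{Earlier proofs}

The proof in~\cite{ADO16} begins with an identity that writes $\rho \bp \sigma$ as a sum of three positive semidefinite terms. It continues with a block factorization, a compression estimate, a scalar inequality for pairs of eigenvalues, a summation by parts, and von Neumann's theorem on alternating projections.

The simplest earlier proof known to us is due to Carlen, Lieb, and Loss~\cite{CLL16}, who also treat separable Hilbert spaces and determine the cases of equality. It has two stages. First they prove the case $k=1$ for positive contractions $A$ and $B$, by applying the same identity to $s_1(A)I - A$ and $s_1(B)I - B$. Then they reach general $k$ by lifting each operator $A$ to an operator $A^{[k]}$ on the exterior power $\bigwedge^k \C^d$. This uses three properties of the lift: the largest eigenvalue of $A^{[k]}$ is $s_k(A)$, states lift to positive contractions, and commutators lift to commutators.

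\subsubsection*{Rank reduction}

We keep the identity from~\cite{ADO16}, but use it only to see that the output of~\eqref{eq:rule} is positive semidefinite. The rest is the following observation. Choose a basis in which the upper-left $k \times k$ block of $\rho \bp \sigma$ has trace $s_k(\rho \bp \sigma)$. By~\eqref{eq:rule}, \emph{this block does not depend on the lower-right blocks of $\rho$ and $\sigma$}. We may therefore decrease those blocks until both inputs have rank at most $k$. The inputs then have traces at most $s_k(\rho)$ and $s_k(\sigma)$, so even the full trace of the new output is at most the right-hand side of~\eqref{eq:sk}.

Thus neither a separate bound on the largest eigenvalue nor an auxiliary Hilbert space is needed. The complete proof is in Section~\ref{sec:proof}. Section~\ref{sec:further}, on which the proof does not depend, draws two further conclusions from the same argument.

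\section{Preliminaries}

We write $\D$ for the set of \emph{states} on $\C^d$, that is, positive semidefinite matrices of trace one. All projectors are orthogonal. The eigenvalues of a Hermitian matrix $X$ are denoted by $\lambda_1(X) \ge \dots \ge \lambda_d(X)$, and $\lambda(X)$ is the vector that they form. We use~\eqref{eq:rule} to define $A \bp B$ for all Hermitian $A$ and $B$, whatever their traces. Since commutators are traceless,
\begin{equation}\label{eq:trace}
  \Tr(A \bp B) = a \Tr A + (1-a) \Tr B.
\end{equation}

If $\rho \ge 0$ and $E$ is a projector of rank at most $k$, then
\begin{equation}\label{eq:Fan}
  \Tr(E\rho) \le s_k(\rho).
\end{equation}
This is Ky Fan's bound. It holds because, in an eigenbasis of $\rho$, the left-hand side is $\sum_j E_{jj}\lambda_j(\rho)$ with $0 \le E_{jj} \le 1$ and $\sum_j E_{jj} \le k$.

\begin{definition}[Majorization]
Let $u, v \in \R^d$ have non-increasing entries. We write $u \prec v$ if $u_1 + \dots + u_k \le v_1 + \dots + v_k$ for all $k$, and the two sums agree for $k = d$.
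\end{definition}

We use the textbook fact that if $u \prec v$, then $u$ is a convex combination of vectors obtained by permuting the entries of $v$~\cite[Theorem~II.1.10]{Bhatia}.

\begin{definition}
The class $\F$ consists of all concave functions $f : \D \to \R$ such that $f(\rho)$ depends only on $\lambda(\rho)$.
\end{definition}

\section{Main results}

Our aim is a simple proof of the main theorem of~\cite{ADO16}, in its full generality.

\begin{theorem}[{\cite[Theorem~4]{ADO16}}]\label{thm:main}
Let $\rho, \sigma \in \D$ and $a \in [0,1]$. Then every $f \in \F$ satisfies
\[
  f(\rho \bp \sigma) \ge a f(\rho) + (1-a) f(\sigma).
\]
\end{theorem}

The class $\F$ contains the von Neumann entropy $H$. For $d \ge 2$ it also contains the entropy power $e^{cH}$ with $0 \le c \le 1/(\log d)^2$. The latter is a separate result~\cite[Theorem~6]{ADO16}, which does not involve the addition rule and which we neither use nor reprove.

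As a by-product we obtain the following stronger statement. Unlike our proof of Theorem~\ref{thm:main}, its proof relies on a deep result, Klyachko's theorem on sums of Hermitian matrices.

\begin{theorem}\label{thm:orbit}
Let $\rho, \sigma \in \D$ and $a \in [0,1]$. Then there are unitaries $U$ and $V$ on $\C^d$ such that
\[
  \rho \bp \sigma = a\, U \rho U\ct + (1-a)\, V \sigma V\ct .
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Like both earlier proofs, ours passes through a majorization relation.

\begin{theorem}[{\cite[Theorem~11]{ADO16}}]\label{thm:maj}
Let $\rho, \sigma \in \D$ and $a \in [0,1]$. Then $\rho \bp \sigma$ is a state, and
\begin{equation}\label{eq:maj}
  \lambda(\rho \bp \sigma) \prec a\lambda(\rho) + (1-a)\lambda(\sigma).
\end{equation}
\end{theorem}

We begin with the standard deduction of the EPI from this relation, following~\cite{ADO16}.

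\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\phi(u) := f(\diag u)$ on probability vectors is concave and permutation-invariant. By Theorem~\ref{thm:maj}, $\lambda(\rho \bp \sigma)$ is a convex combination of permutations of $v := a\lambda(\rho) + (1-a)\lambda(\sigma)$. Using concavity twice,
\[
  f(\rho \bp \sigma) = \phi\bigl(\lambda(\rho \bp \sigma)\bigr) \ge \phi(v) \ge a f(\rho) + (1-a) f(\sigma). \qedhere
\]
\end{proof}

Two short lemmas give Theorem~\ref{thm:maj}. The first is the positivity of the addition rule, and the identity that proves it is taken from~\cite{ADO16}.

\begin{lemma}\label{lem:pos}
If $0 \le A, B \le I$ and $a \in [0,1]$, then $A \bp B \ge 0$.
\end{lemma}

\begin{proof}
With $Z := \sqrt{a}\,A + i\sqrt{1-a}\,B$, expanding $ZZ\ct$ gives
\begin{equation}\label{eq:sos}
  A \bp B = a(A - A^2) + (1-a)(B - B^2) + ZZ\ct,
\end{equation}
and all three terms are positive semidefinite.
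\end{proof}

\begin{lemma}[Rank reduction]\label{lem:red}
Let $\rho \in \D$ and let $P$ be a projector of rank $k$. Then there is a matrix $\rho_P$ with
\[
  0 \le \rho_P \le \rho, \qquad \rho_P P = \rho P, \qquad \Tr \rho_P \le s_k(\rho).
\]
\end{lemma}

\begin{proof}
Let $E$ be the projector onto the range of $\rho^{1/2} P$, which has dimension at most $k$, and put
\begin{equation}\label{eq:red}
  \rho_P := \rho^{1/2} E \rho^{1/2}.
\end{equation}
The first claim holds because $0 \le E \le I$, and the second because $E \rho^{1/2} P = \rho^{1/2} P$. The third is~\eqref{eq:Fan}, since $\Tr \rho_P = \Tr(E\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maj}]
By Lemma~\ref{lem:pos} and~\eqref{eq:trace}, $\rho \bp \sigma$ is a state, so only~\eqref{eq:sk} remains. Let $P$ be any projector of rank $k$. For Hermitian $A$ and $B$, the block $P(A \bp B)P$ depends only on $AP$ and $BP$, because $PABP = (AP)\ct (BP)$ and likewise for $PBAP$. Replacing $\rho, \sigma$ by $\rho_P, \sigma_P$ therefore leaves this block unchanged. As $\rho_P \bp \sigma_P \ge 0$ by Lemma~\ref{lem:pos}, we obtain
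\begin{equation}\label{eq:key}
  \Tr\bigl[P(\rho \bp \sigma)\bigr]
  = \Tr\bigl[P(\rho_P \bp \sigma_P)\bigr]
  \le \Tr(\rho_P \bp \sigma_P)
  = a \Tr \rho_P + (1-a) \Tr \sigma_P .
\end{equation}
By Lemma~\ref{lem:red}, the right-hand side is at most $a\,s_k(\rho) + (1-a)\,s_k(\sigma)$. If $P$ projects onto eigenvectors of $\rho \bp \sigma$ for its $k$ largest eigenvalues, the left-hand side is $s_k(\rho \bp \sigma)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The construction~\eqref{eq:red} is classical; our contribution is its use in~\eqref{eq:key}. In block form with respect to $P$, and when the block $X$ is invertible, it reads
\[
  \rho = \begin{pmatrix} X & Y \\ Y\ct & W \end{pmatrix}
  \quad\longmapsto\quad
  \rho_P = \begin{pmatrix} X & Y \\ Y\ct & Y\ct X^{-1} Y \end{pmatrix}.
\]
The part that is removed is the Schur complement, or the shorted operator of Krein and of Anderson and Trapp~\cite{Krein,AT75}. In numerical linear algebra $\rho_P$ is called a Nystr\"om approximation of $\rho$ (see e.g.~\cite{GM16}).
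\end{remark}

\section{Equality cases and unitary orbits}\label{sec:further}

\subsection{Equality in the majorization relation}

For qudits, the equality statement of Carlen, Lieb, and Loss can be read off from~\eqref{eq:key}.

\begin{corollary}[{\cite[Theorem~1.1]{CLL16}}]\label{cor:eq}
Let $\rho, \sigma \in \D$ and $0 < a < 1$. The two sides of~\eqref{eq:maj} are equal if and only if some orthonormal basis $e_1, \dots, e_d$ satisfies $\rho e_j = \lambda_j(\rho) e_j$ and $\sigma e_j = \lambda_j(\sigma) e_j$ for all $j$.
\end{corollary}

\begin{proof}
Given such a basis, the commutator in~\eqref{eq:rule} vanishes and equality is clear.

Conversely, assume equality. Take an orthonormal eigenbasis $e_1, \dots, e_d$ of $\rho \bp \sigma$, ordered by non-increasing eigenvalue. Let $P$ project onto the span of $e_1, \dots, e_k$, and put $Q := I - P$. All estimates in the proof of Theorem~\ref{thm:maj} are now tight, so $\Tr \rho_P = s_k(\rho)$ and $\Tr[Q(\rho_P \bp \sigma_P)] = 0$. By~\eqref{eq:sos}, $QZ = 0$ for $Z = \sqrt{a}\,\rho_P + i\sqrt{1-a}\,\sigma_P$. Taking the Hermitian part of $QZQ = 0$ gives $Q\rho_P Q = 0$, and hence $\rho_P Q = 0$.

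It follows that $\rho P = \rho_P P = \rho_P$ is Hermitian, so $\rho$ commutes with $P$, and $\Tr(\rho P) = s_k(\rho)$. Since this holds for every $k$, we get $\rho e_j = \lambda_j(\rho) e_j$ for all $j$. The skew-Hermitian part of $QZQ$ gives the same conclusion for $\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:orbit}}

So far we have applied~\eqref{eq:key} only to projectors onto eigenvectors of the output. Other choices of $P$ give all of Horn's inequalities. Choosing $P$ from an intersection of Schubert varieties is the standard method in this subject~\cite{BVW}; Zhou~\cite{Zhou} has recently used it to strengthen several other majorization relations.

A \emph{flag} $F$ is a chain of subspaces $F_1 \subset \dots \subset F_d = \C^d$ with $\dim F_j = j$. For a subset $J = \{j_1 < \dots < j_k\}$ of $\{1, \dots, d\}$, let $\Omega_J(F)$ be the set of $k$-dimensional subspaces $L$ with $\dim(L \cap F_{j_l}) \ge l$ for all $l$. A triple $(J_1, J_2, J_3)$ of $k$-element subsets is \emph{intersecting} if $\Omega_{J_1}(F) \cap \Omega_{J_2}(F') \cap \Omega_{J_3}(F'')$ is non-empty for all flags $F, F', F''$.

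For Hermitian $X$, put $\lambda_J(X) := \sum_{j \in J} \lambda_j(X)$. An \emph{eigenflag} of $X$ is a flag $F$ in which $F_j$ is spanned by the first $j$ vectors of an orthonormal eigenbasis, ordered by non-increasing eigenvalue. For such a flag, the projector $P_L$ onto $L$ satisfies
\begin{equation}\label{eq:flag}
  \lambda_J(X) \le \Tr(P_L X) \qquad \forall\, L \in \Omega_J(F),
\end{equation}
because $L$ has an orthonormal basis whose $l$-th vector lies in $F_{j_l}$. We quote the following theorem; for this formulation see~\cite[Theorem~5.3.4 and Corollary~6.3.3]{BVW}.

\begin{theorem}[Klyachko~\cite{Klyachko}]\label{thm:Kly}
Let $X_1, X_2, X_3$ be Hermitian $d \times d$ matrices whose traces sum to zero. Suppose that $\sum_{m=1}^3 \lambda_{J_m}(X_m) \le 0$ for every intersecting triple of $k$-element subsets with $0 < k < d$. Then $\sum_{m=1}^3 U_m X_m U_m\ct = 0$ for some unitaries $U_1, U_2, U_3$.
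\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:orbit}]
Invertible states are dense and the unitary group is compact, so we may assume that $\rho$ and $\sigma$ are invertible. Let $F, F', F''$ be eigenflags of $-\rho$, $-\sigma$, and $\rho \bp \sigma$. Given an intersecting triple, choose $L \in \Omega_{J_1}(F) \cap \Omega_{J_2}(F') \cap \Omega_{J_3}(F'')$ and put $P := P_L$.

The invertible matrix $\rho^{1/2}$ maps each $F_j$ onto itself, so $\rho^{1/2} L \in \Omega_{J_1}(F)$. The projector onto $\rho^{1/2} L$ is the projector $E$ in~\eqref{eq:red}. Hence~\eqref{eq:flag} gives $\lambda_{J_1}(-\rho) \le -\Tr(E\rho) = -\Tr \rho_P$, and in the same way $\lambda_{J_2}(-\sigma) \le -\Tr \sigma_P$. Applying~\eqref{eq:flag} once more and then~\eqref{eq:key}, we get
\[
  \lambda_{J_3}(\rho \bp \sigma)
  \le \Tr\bigl[P(\rho \bp \sigma)\bigr]
  \le -a\,\lambda_{J_1}(-\rho) - (1-a)\,\lambda_{J_2}(-\sigma).
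\]
Thus Theorem~\ref{thm:Kly} applies to $X_1 = -a\rho$, $X_2 = -(1-a)\sigma$, and $X_3 = \rho \bp \sigma$. Take $U := U_3\ct U_1$ and $V := U_3\ct U_2$.
\end{proof}

\section{Summary and open questions}

The qudit EPI follows from three properties of the addition rule. The rule sends positive contractions to positive semidefinite matrices, it averages traces, and a principal block of its output involves only the corresponding columns of its inputs. Rank reduction combines them into the single line~\eqref{eq:key}.

Two questions remain. First, can the unitaries in Theorem~\ref{thm:orbit} be constructed explicitly? That would reduce Theorem~\ref{thm:main} to one application of concavity. Second, does the method extend to the three-state rule of Ozols~\cite{Ozols15}, who asked for the corresponding EPI? His rule contains cubic terms such as $\rho_1\rho_2\rho_3$, whose principal blocks can involve all of $\rho_2$, so our argument does not apply to it as it stands.

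\end{document}
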